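# Quantized Low-Rank Multivariate Regression without Triangular Dither: A Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized low-rank multivariate regression, the covariates are given a triangular dither because the simpler uniform dither leaves their quantization noise with unknown variances. We determine when the responses can supply these variances. For a generic coefficient matrix of size $d_1\times d_2$ and rank $r<d_2$, and noise with independent entries, the threshold is exactly $r(r+1)/2=d_1$. Below it, at every quantization level, two well-conditioned models with different coefficients generate identically distributed data, so no estimator is consistent for both. At or above it, the coefficients are identifiable at all sufficiently fine levels, and we give a polynomial-time estimator with a non-asymptotic error bound. For Gaussian-factor coefficient matrices with $r\ge(1+\varepsilon)\sqrt{2d_1}$, this estimator attains the rate $\sqrt{r(d_1+d_2)/n}$ of unquantized data. For large enough $n$, it does so at a quantization level independent of the sample size and the dimensions.

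**Index Terms:** multiresponse regression, quantization, dithering, stochastic rounding, identifiability.

## I. Introduction

Data are usually rounded before they are stored or transmitted. The uniform quantizer $\mathcal Q_\delta(a)=\delta(\lfloor a/\delta\rfloor+\frac12)$ does this deterministically and is biased. Adding a dither drawn uniformly from $[-\frac\delta2,\frac\delta2]$ before quantizing removes the bias. The resulting operation, also called stochastic rounding, is standard in low-precision computation.

We study its effect on low-rank multivariate regression (LRMR),
$$y_k=\Theta_0^\top x_k+\epsilon_k,\qquad k=1,\dots,n,\tag{1}$$
where $\Theta_0\in\mathbb R^{d_1\times d_2}$ has rank at most $r$. Chen, Wang and Ng [1] estimated $\Theta_0$ from quantized covariates and responses with Frobenius error $O(\sqrt{r(d_1+d_2)/n})$, the minimax rate for unquantized data [2]. For the covariates they used a triangular dither, which is twice as wide as the uniform one. Their Remark 1 gives the reason: under uniform dither, the diagonal of the sample covariance has an unknown bias.

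That bias defeats the estimator of [1], but it leaves open whether the information is lost. With a single response it can be. Let $z_1,z_2,z_3$ be independent and uniform on $\{\pm\delta/2\}$, and compare
$$x=\big(z_1,\tfrac{z_2+z_3}2\big),\quad\Theta_0=(1,2)^\top\qquad\text{with}\qquad x=\big(\tfrac{z_1+z_3}2,z_2\big),\quad\Theta_0=(2,1)^\top .$$
In both models, the stochastically rounded covariates and the noiseless response have the joint law of $(z_1,z_2,z_1+z_2+z_3)$.

With many responses there is a new source of information. The rounding error of the $i$-th covariate enters all the residuals at once, along the $i$-th row $\theta_i\in\mathbb R^{d_2}$ of $\Theta_0$. Its variance is therefore the coefficient of $\theta_i\theta_i^\top$ in the residual covariance. We ask: *for which $\Theta_0$ can the responses replace the triangular dither?* Our contributions are the following.

- For nondegenerate $\Theta_0$ and fine quantization, uniform dither identifies $\Theta_0$ if and only if the matrices $\theta_i\theta_i^\top$ are linearly independent. Generically this means $r(r+1)/2\ge d_1$. The negative half matches the entire law of the data, so it applies to every estimator.
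- Without a condition on $\Theta_0$, uniform dither has a worst-case error floor of order $\delta_1^2\sqrt r$, where $\delta_1$ is the quantization level of the covariates.
- We construct an estimator that learns the rounding variances from the residuals. For Gaussian-factor coefficient matrices, the kind simulated in [1], it attains the rate of [1] as soon as $r$ exceeds the threshold by any fixed factor greater than one.

### A. Related works

Earlier consistent estimators for quantized covariates with unknown law obtain the covariance diagonal from the encoder. Triangular dither, whose noise variance does not depend on the signal [3], is used in [1], [4]. Two independent roundings of each entry are used in [5]–[7]. Hill and Slawski [8] quantize the squared covariates separately. Here each entry is rounded once, and the realized dithers are not available to the estimator.

At the level of second moments, our problem is an errors-in-variables model with unknown diagonal error covariance [9]. Our independence condition is the analogue of the local identifiability condition in factor analysis [10], [11], and the dimension count is of the kind introduced by Ledermann [12]. Such a count does not prove impossibility, because higher moments may identify the model. Indeed, for errors independent of the covariates, identifiability can fail only through a Gaussian component [13], [14]. Our indistinguishable models have bounded covariates and use the geometry of the quantization grid.

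Fitting variance components to residuals is a classical idea [15]. In our setting the components $\theta_i\theta_i^\top$ are unknown too, and their initial estimates have a bias that does not vanish with $n$. Reaching the constant $\sqrt2$ for Gaussian factors uses a singular value bound of Kogan, Nandy and Huang [16].

### B. Outline

Section II collects preliminaries. Section III treats identifiability, Section IV treats estimation, and Section V concludes. Deferred proofs are in the Appendix. The paper is theoretical and reports no simulations.

## II. Preliminaries

**(Notation).** We write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_{\psi_2}$ for the Frobenius, operator and sub-Gaussian norms. The matrix $\operatorname{off}(X)$ is $X$ with its diagonal set to zero. A polynomial is *multi-affine* if it has degree at most one in each variable. We write $a\lesssim b$ for $a\le Cb$. Constants $C,c>0$ are absolute, except in Section IV and its proofs, where they may depend on the parameters $K,E,\kappa_0,R,\delta_2,\varepsilon$ introduced below.

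### A. High-dimensional probability

We use the following known results. In (F3) and (F4), $G$ is a $d\times r$ standard Gaussian matrix.

**(F1)** If $v_1,\dots,v_m\in\mathbb R^p$ are i.i.d., $\|v_k\|_{\psi_2}\le b$ and $m\ge p$, then $\|\frac1m\sum_kv_kv_k^\top-\mathbb Ev_1v_1^\top\|_{op}\le Cb^2\sqrt{p/m}$ with probability at least $1-2e^{-p}$ [17, Ch. 4].

**(F2)** (Hanson–Wright [17, Thm. 6.2.1].) If $v$ has independent centered entries of sub-Gaussian norm at most $b$, then $|v^\top Xv-\mathbb Ev^\top Xv|\le Cb^2(\sqrt s\|X\|_F+s\|X\|_{op})$ with probability at least $1-2e^{-s}$.

**(F3)** (Chevet's inequality and Gaussian concentration [17].) For fixed $X$, we have $\|XG\|_{op}\le\|X\|_F+(\sqrt r+s)\|X\|_{op}$ with probability at least $1-e^{-s^2/2}$.

**(F4)** ([18, Thm. 3.5(a)], applied to $I_r\otimes X^\top$.) For a bounded set $\mathcal X$ of matrices with $d$ rows,
$$\Big\|\sup_{X\in\mathcal X}\|G^\top X\|_F\Big\|_{L^r}\lesssim\gamma_2(\mathcal X)+\sqrt r\sup_{X\in\mathcal X}\|X\|_F .$$
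Here $\gamma_2(\mathcal X)=\inf\sup_X\sum_{l\ge0}2^{l/2}\operatorname{dist}_{op}(X,\mathcal X_l)$, with the infimum over subsets satisfying $|\mathcal X_0|=1$ and $|\mathcal X_l|\le2^{2^l}$.

**(F5)** (Schütt [19].) Every subset of the Euclidean unit ball of $\mathbb R^d$ has a $Ce_l$-net in $\ell_\infty$ with at most $2^{2^l}$ points. Here $e_l=\sqrt{2^{-l}\log(ed2^{-l})}$ if $2^l\le d$, and $e_l=d^{-1/2}2^{-2^l/d}$ otherwise.

**(F6)** ([16, Cor. 1.3].) Fix $\varepsilon\in(0,1)$. Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^r$, with $d\le(1-\varepsilon)r^2/2$. With probability tending to one as $r\to\infty$, we have $\|\sum_ih_ig_ig_i^\top\|_F\ge c_\varepsilon r\|h\|_2$ for all $h\in\mathbb R^d$.

### B. Dithered uniform quantization

Let $\dot x=\mathcal Q_\delta(x+\tau)$, where $\tau$ is uniform on $[-\frac\delta2,\frac\delta2]^d$ and independent of $x$. Given $x$, each entry is independently moved to one of its two neighbors in the grid $\mathbb G=\delta(\mathbb Z+\frac12)$, with its mean preserved.

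We call the hyperplanes $\{x_i=p\}$, $p\in\mathbb G$, *walls*, and the closed cubes they bound *cells*. Let $\mathcal F$ be the space of continuous functions that are multi-affine on each cell. For every $f$, the function $x\mapsto\mathbb E[f(\dot x)\mid x]$ belongs to $\mathcal F$. Thus, for bounded random vectors $x,x'$,
$$\mathbb Eg(x)=\mathbb Eg(x')\ \text{ for all }g\in\mathcal F\quad\Longrightarrow\quad\dot x\overset d=\dot x'.\tag{2}$$

## III. Identifiability under Uniform Dither

**Assumption 1.** The covariates $x_k$ are i.i.d. and centered, with $\|x_k\|_{\psi_2}\le K$ and covariance $\Sigma\succeq\kappa_0I$. The noise vectors $\epsilon_k$ are i.i.d. and independent of the covariates. Their entries are independent and centered, with sub-Gaussian norm at most $E$. Moreover, $\operatorname{rank}\Theta_0\le r$ and $\|\Theta_0\|_{op}\le R$.

This is the complete quantization setting of [1], with the added requirement that the noise entries be independent. Their variances are unknown and may differ. The requirement is used only in our positive results.

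We observe $\dot x_k=\mathcal Q_{\delta_1}(x_k+\phi_k)$ and $\dot y_k=\mathcal Q_{\delta_2}(y_k+\tau_k)$, where **both** $\phi_k$ and $\tau_k$ are independent uniform dithers. We allow $\delta_2=0$, meaning $\dot y_k=y_k$.

We call $\Theta_0$ *identifiable* if no two models satisfying Assumption 1, one with coefficient $\Theta_0$ and one with a different coefficient, give the same law of $(\dot x_k,\dot y_k)$.

### A. The second moments under quantization

Put $\xi_k=\dot x_k-x_k$ and $\zeta_k=\dot y_k-\Theta_0^\top x_k$.

**Lemma 1.** *Given $x_k$, the entries of $(\xi_k,\zeta_k)$ are independent and centered, with $|\xi_{ki}|\le\delta_1$ and $|\zeta_{kj}|\le|\epsilon_{kj}|+\delta_2$. The matrices $D_*=\mathbb E\xi_k\xi_k^\top$ and $\Psi=\mathbb E\zeta_k\zeta_k^\top$ are diagonal, and $0\preceq D_*\preceq\frac{\delta_1^2}4I$. Furthermore, $\mathbb E\dot x_k\dot x_k^\top=\Sigma+D_*$, $\mathbb E\dot x_k\dot y_k^\top=\Sigma\Theta_0$, and*
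$$W(\Theta):=\operatorname{Cov}(\dot y_k-\Theta^\top\dot x_k)=\Psi+\Theta^\top D_*\Theta+(\Theta-\Theta_0)^\top\Sigma(\Theta-\Theta_0).\tag{3}$$

*Proof.* Given $x_k$, the variable $\xi_{ki}$ depends only on $\phi_{ki}$, and $\zeta_{kj}$ only on $(\epsilon_{kj},\tau_{kj})$. Rounding is unbiased, and a variable with two values at distance $\delta_1$ has variance at most $\delta_1^2/4$. The identities follow by expanding, using $\dot y_k-\Theta^\top\dot x_k=\zeta_k-\Theta^\top\xi_k-(\Theta-\Theta_0)^\top x_k$. ∎

Since $\Psi$ is unknown, we use only the off-diagonal part of (3). Define
$$\sigma=\min_{H\ne0\text{ diagonal}}\frac{\|\operatorname{off}(\Theta_0^\top H\Theta_0)\|_F}{\|H\|_F},\qquad\rho=\max_i\|\theta_i\|_2,\qquad\mu=\frac\sigma\rho .$$
Taking $H$ with one nonzero entry shows that $\mu\le\rho\le R$. We will repeatedly use $\|H\Theta_0\|_F\le\rho\|H\|_F$ for diagonal $H$, and the identity
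$$\Sigma(\Sigma-H)^{-1}\Sigma=\Sigma+H+H(\Sigma-H)^{-1}H.\tag{4}$$

Call $\Theta_0$ *nondegenerate* if it has no zero row and its row space contains no standard basis vector. Then $\Theta_0^\top H\Theta_0$ can be diagonal only if it is zero. Hence $\mu>0$ exactly when the $\theta_i\theta_i^\top$ are linearly independent.

### B. The dichotomy

The negative result requires distributions on two different affine subspaces that have the same rounding. The obstacles are the functions in $\mathcal F$ that vanish on one subspace, since each must have mean zero on the other. The next two lemmas handle all of them.

Given an affine subspace $L\subset\mathbb R^d$, call a function *$L$-elementary* if it has the form
$$q(x)\prod_{i\in S}(x_i-p_i)_+ ,$$
where $q$ is multi-affine, does not involve the variables in $S$, and vanishes on $L$. The set $S$ may be empty.

**Lemma 2.** *Let $O\subset\mathbb R^d$ be open and convex, and let $\mathcal W$ be a finite set of walls, none containing $L$. Suppose that $g$ is continuous on $O$, and that on each component of $O\setminus\bigcup\mathcal W$ it equals a multi-affine polynomial vanishing on $L$. Then on $O$, $g$ is a finite sum of $L$-elementary functions.*

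This refines the truncated power representation of splines [20] by keeping track of $L$. The proof is in the Appendix.

**Lemma 3.** *Let $\Gamma,\Gamma'\succeq0$ differ by a diagonal matrix, let $L=z+\operatorname{range}\Gamma$, and let $u$ be uniform on a centered Euclidean ball. Then $\mathbb Eg(z+\Gamma'^{1/2}u)=0$ for every $L$-elementary $g$.*

*Proof.* Let $q,S$ be as in the definition. For $t>0$, let $X\sim\mathcal N(z,t\Gamma)$ and $X'\sim\mathcal N(z,t\Gamma')$. If $w$ is supported on $S$, then
$$\mathbb E\big[e^{w^\top X'}q(X')\big]=\mathbb Ee^{w^\top X'}\cdot\mathbb Eq(X'+t\Gamma'w).$$
The entries of $\Gamma'w$ outside $S$ involve only off-diagonal entries of $\Gamma'$. By Isserlis' formula, the mean of a multi-affine polynomial of a Gaussian vector involves only the means and the off-diagonal covariances. So the last factor is unchanged if we replace $(X',\Gamma')$ by $(X,\Gamma)$. It is then zero, because $X+t\Gamma w\in L$.

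The signed measure $\mathbb E[q(X');X'_S\in\cdot\,]$ thus has zero Laplace transform and vanishes. This gives $\mathbb Eg(X')=0$.

Let $\psi(s)$ be the average of $g(z+\Gamma'^{1/2}v)$ over the sphere $\|v\|_2=s$. It is continuous and grows at most polynomially. We have shown that $\int_0^\infty\psi(s)s^{d-1}e^{-s^2/2t}\,ds=0$ for all $t>0$. Uniqueness of the Laplace transform gives $\psi\equiv0$. ∎

**Theorem 1 (Identifiability).** *Let $\Theta_0$ be nondegenerate.*

*(a) (Independent case.) If the $\theta_i\theta_i^\top$ are linearly independent and $\delta_1^2<4\kappa_0\mu/R$, then $\Theta_0$ is identifiable.*

*(b) (Dependent case.) Suppose $\Theta_0^\top J\Theta_0=0$ for a diagonal $J\ne0$, and fix any $\delta_1>0$. For every sufficiently small $\eta>0$ there are bounded centered random vectors $x,x'$ such that*
$$(\dot x,\Theta_0^\top x)\overset d=(\dot x',\Theta_\eta^\top x'),\qquad\Theta_\eta=(I+\eta J)\Theta_0\ne\Theta_0.\tag{5}$$
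*Their covariances lie between $\frac12I$ and $2I$, and their sub-Gaussian norms are at most an absolute constant $K_0$. In particular, $\Theta_0$ is not identifiable if $K\ge K_0$, $\kappa_0\le\frac12$ and $R>\|\Theta_0\|_{op}$.*

*Proof.* (a) Let a second model $(\Theta',\Sigma',D_*')$ give the same law, and put $H=D_*'-D_*$. By Lemma 1, we have $\|H\|_{op}\le\delta_1^2/4$, $\Sigma'=\Sigma-H$ and $\Sigma'\Theta'=\Sigma\Theta_0$. Comparing the covariances of $\dot y_k$ and using (4),
$$0=\operatorname{off}(\Theta'^\top\Sigma'\Theta'-\Theta_0^\top\Sigma\Theta_0)=\operatorname{off}(\Theta_0^\top H\Theta_0+\Theta_0^\top H\Sigma'^{-1}H\Theta_0).$$
Hence $\sigma\|H\|_F\le\frac{\delta_1^2R}{4\kappa_0}\rho\|H\|_F$. This forces $H=0$, and so $\Theta'=\Theta_0$.

(b) Write $d=d_1$, and let $P$ be the orthogonal projector onto the column space of $\Theta_0$. Then $PJP=0$, and in particular $P\ne I$.

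*Step 1. Construct two families of slices.* Let $M=I+\eta J\succ0$ and $\Gamma_\eta=M^{-1}-P$. Since $PMP=P$, the matrix $M^{1/2}PM^{1/2}$ is an orthogonal projector, and therefore $\Gamma_\eta\succeq0$. Moreover, $\Gamma_\eta-\Gamma_0$ is diagonal, $\Gamma_\eta\Theta_\eta=0$, and $\Theta_\eta^\top P=\Theta_0^\top P$.

Let $u$ be uniform on the centered ball of radius $b$ in $\mathbb R^d$. For $z\in\operatorname{range}P$, let $\nu_{\eta,z}$ be the law of $z+\Gamma_\eta^{1/2}u$. Then
$$\Theta_\eta^\top x=\Theta_0^\top z\qquad\text{for }\nu_{\eta,z}\text{-almost every }x.\tag{6}$$
The law $\nu_{0,z}$ has a positive density on the open ball $\Omega$ of radius $b$ about $z$ in $L=z+\ker\Theta_0^\top$.

*Step 2. Put the slices in general position.* Suppose the coordinate projection $\ker\Theta_0^\top\to\mathbb R^S$ is not onto. Then some nonzero $a\in\operatorname{range}P$ is supported on $S$, and $a^\top x=a^\top z$ on $L$. Since $\mathbb G^S$ is countable, for almost every $z$ no point of $L$ has $x_S\in\mathbb G^S$. Call $z$ generic if this holds for all such $S$.

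For generic $z$, the coordinates of a point of $L$ that lie in $\mathbb G$ can be varied freely within $L$. So no wall contains $L$, and every cell that meets $\Omega$ has an interior point in $\Omega$. After excluding countably many radii $b$, every cell that meets $\overline\Omega$ also meets $\Omega$.

Consequently, $\overline\Omega$ has a bounded open convex neighborhood $O\subset\mathbb R^d$ that meets only cells with an interior point in $\Omega$. For small $\eta$, the support of $\nu_{\eta,z}$ lies in $O$.

*Step 3. Match the roundings on one slice.* Let $g\in\mathcal F$ vanish on $\Omega$. Each of its polynomial pieces on $O$ vanishes on an open subset of $L$, hence on $L$. Lemmas 2 and 3 then give $\int g\,d\nu_{\eta,z}=0$.

It follows that $g\mapsto\int g\,d(\nu_{\eta,z}-\nu_{0,z})$ is a well-defined linear functional on the finite-dimensional space $\mathcal F|_\Omega$. It tends to zero as $\eta\to0$. Let $f_{\eta,z}\in\mathcal F|_\Omega$ represent it in the inner product of $L^2(\nu_{0,z})$. Then $\|f_{\eta,z}\|_\infty\to0$, and
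$$\int g\,(1+f_{\eta,z})\,d\nu_{0,z}=\int g\,d\nu_{\eta,z}\qquad\text{for all }g\in\mathcal F.$$
Taking $g$ affine shows that, for small $\eta$, $\tilde\nu_{\eta,z}=(1+f_{\eta,z})\nu_{0,z}$ is a probability measure on $L$ with mean $z$. By (2), it has the same rounding as $\nu_{\eta,z}$.

*Step 4. Mix the slices.* Take all signed sums of an orthonormal basis of $\operatorname{range}P$. Perturb them slightly to generic points, keeping the set symmetric about the origin, and let $z$ be uniform on this finite set. Choose an admissible radius $b$ close to $\sqrt{d+2}$, so that $u$ is nearly isotropic. Both $z$ and $u$ have sub-Gaussian norm at most $C$ [17, Sec. 3.4].

Given $z$, draw $x\sim\tilde\nu_{\eta,z}$ and $x'\sim\nu_{\eta,z}$. Step 3 and (6) give (5). As $\eta\to0$, both covariances tend to that of $z+(I-P)u$, which is close to $I$. The sub-Gaussian bounds hold because eventually $1+f_{\eta,z}\le2$ and $\|\Gamma_\eta\|_{op}\le2$.

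Finally, adding the same independent noise and quantizing the responses preserves equality in law. ∎

**Corollary 1 (Rank threshold).** *Let $r\le d_1$ and $r<d_2$. For almost every $(\Theta_1,\Theta_2)\in\mathbb R^{d_1\times r}\times\mathbb R^{r\times d_2}$, the following holds for $\Theta_0=\Theta_1\Theta_2$, with $K,\kappa_0,R$ as in Theorem 1(b). If $r(r+1)/2\ge d_1$, then $\Theta_0$ is identifiable for all sufficiently small $\delta_1$. Otherwise it is identifiable for no $\delta_1>0$.*

*Proof.* Almost every such $\Theta_0$ is nondegenerate, with $\Theta_2$ of rank $r$. The $\theta_i\theta_i^\top$ are then independent exactly when the outer products of the rows of $\Theta_1$ are. These lie in the space of symmetric $r\times r$ matrices, which has dimension $r(r+1)/2$ and is spanned by outer products. So they are always dependent if $d_1>r(r+1)/2$. Otherwise they are independent outside the zero set of a nonzero polynomial. ∎

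**Remark 1 (The role of the rank).** Low rank reduces the number of parameters, but here it also reduces the number of equations available for learning $D_*$. With triangular dither, every $\Theta_0$ is identifiable [1]. Below the threshold, the choice of dither therefore decides whether consistent estimation is possible, even with noiseless and unquantized responses.

Theorem 1(b) does not quantify $\eta$. The next result gives the size of the ambiguity in the worst case. Its proof is in the Appendix.

**Theorem 2 (Error floor).** *Let $0<\delta_1\le1$, $2r\le d_1$ and $r\le d_2$. There are two models satisfying Assumption 1, with absolute constants $K,\kappa_0,R$, that give the same law of $(\dot x_k,\dot y_k)$ and whose coefficients satisfy $\|\Theta-\Theta'\|_F\ge c\,\delta_1^2\sqrt r$.*

For small $\delta_1$ this order is sharp. By (9) below, it is attained by the estimator that ignores the rounding bias.

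## IV. Estimation without Triangular Dither

### A. The self-calibrated estimator

Assume that $n$ is even, and split the sample in half. From the first half, let $\widehat S_{xx}$ be the average of $\dot x_k\dot x_k^\top$, and let $\widehat S_{xy}$ be the rank-$r$ truncated singular value decomposition of the average of $\dot x_k\dot y_k^\top$. Define
$$\widehat\Theta(D)=(\widehat S_{xx}-D)^{-1}\widehat S_{xy},\qquad B=\widehat\Theta(0),\qquad\mathcal D=\{D\text{ diagonal}:\|D\|_{op}\le\delta_1^2/2\}.$$
From the second half, let $\widehat W(\Theta)$ be the average of $(\dot y_k-\Theta^\top\dot x_k)(\dot y_k-\Theta^\top\dot x_k)^\top$.

Start from $D_0=0$, write $\widehat\Theta_t=\widehat\Theta(D_t)$, and iterate
$$D_{t+1}\in\arg\min_{D\in\mathcal D}\Big\|\operatorname{off}\Big(\widehat W(\widehat\Theta_t)-\widehat\Theta_t^\top D_t\widehat\Theta_t-B^\top(D-D_t)B\Big)\Big\|_F .\tag{7}$$
The estimator $\widehat\Theta$ is $\widehat\Theta_t$ at $t=\lceil\log_2n\rceil$. Each step is a least squares problem in $d_1$ variables with box constraints. Besides the data, the only inputs are $r$ and $\delta_1$.

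We first record the effect of using a wrong diagonal. Put $\omega=\sqrt{(d_1+d_2)/n}$, and suppose $\omega\le c$ and $\delta_1^2\le\kappa_0/4$. By Lemma 1 and (F1), there is an event $\mathcal E$ of probability at least $1-4e^{-d_1}$ on which the empirical second moment of $(\dot x_k,\dot y_k)$ in each half is within $C\omega$ of its mean in operator norm.

On $\mathcal E$ we have $\|\widehat S_{xy}-\Sigma\Theta_0\|_{op}\lesssim\omega$, since truncation at most doubles the error. We also have $\widehat S_{xx}-D\succeq\frac{\kappa_0}2I$ for all $D\in\mathcal D$. Thus, with $H=D-D_*$,
$$\widehat\Theta(D)=(\Sigma-H)^{-1}\Sigma\Theta_0+\Delta(D),\qquad\|\Delta(D)\|_{op}\lesssim\omega,\quad\operatorname{rank}\Delta(D)\le2r.\tag{8}$$
Since $(\Sigma-H)^{-1}\Sigma-I=(\Sigma-H)^{-1}H$, it follows that
$$\|\widehat\Theta(D)-\Theta_0\|_F\lesssim\sqrt r\,\omega+\min\big\{\rho\|H\|_F,\ \delta_1^2\sqrt r\big\}.\tag{9}$$

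### B. Deterministic coefficient matrices

Let $A=(\Sigma+D_*)^{-1}\Sigma$. Besides sampling error, the iteration makes two errors, one from the bias of $B$ and one from linearization. They are described by
$$M_1(H)=A^\top HA-H,\qquad M_2(H)=H(\Sigma-H)^{-1}H.$$
An error proportional to $\Theta_0^\top\Theta_0$ is less harmful than others, because it only shifts $D$ by a multiple of $I$. We therefore measure errors in the norm
$$N(X)=\min_{\alpha\in\mathbb R}\Big\{\sqrt{d_1}\,|\alpha|+\sigma^{-1}\|X-\alpha\Theta_0^\top\Theta_0\|_F\Big\}\le\sigma^{-1}\|X\|_F .$$

**Lemma 4.** *Under Assumption 1, suppose that $\mu>0$, $\delta_1^2\le\kappa_0/4$, $\omega\le c\mu$, and:*

*(C1) every row of $A\Theta_0$ has norm at most $2\rho$;*

*(C2) $N(\Theta_0^\top M_j(H)\Theta_0)\le\frac1{48}\|H\|_F$ for $j=1,2$ and all diagonal $H$ with $\|H\|_{op}\le\delta_1^2$.*

*Then for every $s\ge1$, with probability at least $1-e^{-s}-6e^{-d_1}$,*
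$$\|\widehat\Theta-\Theta_0\|_F\lesssim\sqrt{\frac{r(d_1+d_2)}n}+\frac1\mu\sqrt{\frac{d_1+rs}n}.\tag{10}$$

*Proof.* Steps 1 and 2 take place on $\mathcal E$. For diagonal $H$ put $\mathcal L(H)=\operatorname{off}(B^\top HB)$, and let $\Pi$ be the orthogonal projection onto the range of $\mathcal L$.

*Step 1. Bound $\mathcal L$ from below.* By (8), $B=A\Theta_0+\Delta(0)$. Hence (C1) gives
$$\|B^\top HB-\Theta_0^\top A^\top HA\Theta_0\|_F\le C(\omega\rho+\omega^2)\|H\|_F\le\tfrac\sigma{48}\|H\|_F ,$$
where we used $\omega\le c\mu\le c\rho$. With (C2) and the linearity of $M_1$, we obtain
$$N(B^\top HB-\Theta_0^\top H\Theta_0)\le\tfrac1{24}\|H\|_F\qquad\text{for all diagonal }H.\tag{11}$$
That is, $B^\top HB=\Theta_0^\top(H+\alpha I)\Theta_0+X$ with $\sqrt{d_1}|\alpha|+\|X\|_F/\sigma\le\|H\|_F/24$. By the definition of $\sigma$,
$$\|\mathcal L(H)\|_F\ge\tfrac\sigma2\|H\|_F.\tag{12}$$

Taking $H=I$ in (11) gives $B^\top B=(1+\alpha_0)\Theta_0^\top\Theta_0+X_0$, with $|\alpha_0|\le\frac1{24}$ and $\|X_0\|_F\le\frac{\sigma\sqrt{d_1}}{24}$. Substituting for $\Theta_0^\top\Theta_0$ in the definition of $N$, we can write any matrix $Q$ as
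$$Q=\alpha B^\top B+X,\qquad\sqrt{d_1}|\alpha|+\|X\|_F/\sigma\le2N(Q).\tag{13}$$

*Step 2. Show that the iteration contracts.* Let $H_t=D_t-D_*$, $\Delta_t=\Delta(D_t)$ and $Z=\widehat W(\Theta_0)-W(\Theta_0)$. Completing the square in (3) and using (4) and (8),
$$W(\widehat\Theta_t)-\widehat\Theta_t^\top D_t\widehat\Theta_t=\Psi-\Theta_0^\top\big(H_t+M_2(H_t)\big)\Theta_0+\Delta_t^\top(\Sigma-H_t)\Delta_t .$$
The last term has Frobenius norm at most $C\sqrt r\omega^2$. Also, $\widehat W-W$ is a quadratic function whose coefficients have operator norm at most $C\omega$, and $\|\widehat\Theta_t\|_{op}\le C$. So $(\widehat W-W)(\widehat\Theta_t)$ is within $C\omega\|\widehat\Theta_t-\Theta_0\|_F$ of $Z$ in Frobenius norm.

By (9), the matrix inside $\operatorname{off}$ in (7) therefore equals
$$\Psi+Z+Q+F-B^\top(D-D_*)B,$$
where
$$Q=B^\top H_tB-\Theta_0^\top\big(H_t+M_2(H_t)\big)\Theta_0,\qquad\|F\|_F\lesssim\omega\rho\|H_t\|_F+\sqrt r\omega^2 .$$
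By (11) and (C2), $N(Q)\le\|H_t\|_F/16$. Decompose $Q$ as in (13). Then $|\alpha|\le\|H_t\|_{op}/8\le\delta_1^2/8$, so $D_*+\alpha I\in\mathcal D$.

Consequently, $\mathcal L(H_{t+1}-\alpha I)$ is the projection of $\operatorname{off}(Z+X+F)$ onto a closed convex subset of the range of $\mathcal L$ that contains zero. Its norm is at most $\|\Pi Z\|_F+\|X\|_F+\|F\|_F$. By (12), (13) and $\omega\le c\mu$,
$$\begin{aligned}\|H_{t+1}\|_F&\le\sqrt{d_1}|\alpha|+\tfrac2\sigma\big(\|X\|_F+\|F\|_F+\|\Pi Z\|_F\big)\\&\le\tfrac12\|H_t\|_F+\tfrac C\sigma\big(\|\Pi Z\|_F+\sqrt r\omega^2\big).\end{aligned}\tag{14}$$

*Step 3. Bound $\|\Pi Z\|_F$.* Condition on the first half, which fixes $\Pi$, and on the unquantized covariates of the second half. Let $\bar Z$ be the conditional mean of $Z$.

For $X$ in the range of $\mathcal L$ with $\|X\|_F=1$, the variable $\langle X,\widehat W(\Theta_0)\rangle$ is a quadratic form in the independent entries of the vectors $(\xi_k,\zeta_k)$. Its matrix is block diagonal, with Frobenius norm at most $C/\sqrt n$ and operator norm at most $C/n$. The range of $\mathcal L$ has dimension at most $d_1$. Applying (F2) on a $\frac12$-net of its unit sphere, of size at most $5^{d_1}$, gives
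$$\|\Pi(Z-\bar Z)\|_F\lesssim\sqrt{d_1/n}$$
with probability at least $1-2e^{-d_1}$.

Up to a diagonal matrix, which $\Pi$ annihilates, $\bar Z$ is the average of the i.i.d. centered matrices $\Theta_0^\top(\mathbb E[\xi_k\xi_k^\top\mid x_k]-D_*)\Theta_0$. Each has Frobenius norm at most $C\sqrt r$. A second moment bound and the bounded differences inequality give $\|\Pi\bar Z\|_F\lesssim\sqrt{rs/n}$ with probability at least $1-e^{-s}$.

Finally, iterate (14) from $\|H_0\|_F\le\delta_1^2\sqrt{d_1}$, and insert the result in (9). The initial error contributes at most $C\sqrt{d_1}/n$, and $\sqrt r\omega^2/\mu\lesssim\sqrt r\omega$. This proves (10). ∎

**Theorem 3 (Deterministic coefficients).** *Under Assumption 1, suppose that $0<\delta_1^2\le c\mu$ and $n\ge C(d_1+d_2)$. Then for every $s\ge1$, the bound (10) holds with probability at least $1-e^{-s}-6e^{-d_1}$.*

*Proof.* Since $\mu\le R$, we have $\delta_1^2\le\kappa_0/4$. If the condition $\omega\le c\mu$ of Lemma 4 fails, then $\delta_1^2\lesssim\omega$, and (9) already gives (10).

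Otherwise we apply Lemma 4. We have $\|A-I\|_{op}\lesssim\delta_1^2\le c\rho$, which gives (C1). Write $M_1(H)=(A-I)^\top HA+H(A-I)$. Then for $j=1,2$,
$$\|\Theta_0^\top M_j(H)\Theta_0\|_F\le C\delta_1^2\rho\|H\|_F\le Cc\,\sigma\|H\|_F ,$$
which gives (C2) when $c$ is small. ∎

### C. Coefficient matrices with a Gaussian factor

We now take
$$\Theta_0=d_1^{-1/2}GV,\tag{15}$$
where $G$ is a $d_1\times r$ standard Gaussian matrix. The fixed matrix $V\in\mathbb R^{r\times d_2}$ has singular values in $[\frac12,2]$ and columns of norm at most $\frac14$. When $d_2\ge Cr$, a matrix with independent $\mathcal N(0,1/d_2)$ entries has these properties with high probability.

**Theorem 4 (Gaussian factor).** *Fix $\varepsilon\in(0,1)$, let $r\le d_1\le(1-\varepsilon)r^2/2$, and let $\Theta_0$ be given by (15). Let the covariates and noise be as in Assumption 1, and suppose that one of the following holds.*

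*(a) (Linear sample size.) $\delta_1^4\le cr/d_1$ and $n\ge C(d_1+d_2)$. The law of the covariates may depend on $G$.*

*(b) (Fixed resolution.) $\delta_1\le c$ and $n\ge Cd_1(d_1+d_2)/r$. The law of the covariates does not depend on $G$.*

*Then, with probability tending to one as $r\to\infty$,*
$$\|\widehat\Theta-\Theta_0\|_F\lesssim\sqrt{\frac{r(d_1+d_2)}n}.$$

The proof is in the Appendix. Part (b) does not follow from Theorem 3, since $\mu\asymp\sqrt{r/d_1}$ may tend to zero. It needs a chaining argument to verify (C2).

**Remark 2 (No intermediate regime).** For (15), the calibration term $\mu^{-1}\sqrt{d_1/n}$ in (10) has order $d_1/\sqrt{rn}$. This is at most of order $\sqrt{rd_1/n}$ precisely when $r\gtrsim\sqrt{d_1}$. Thus the problem is not identifiable for $r\le\sqrt{2d_1}-1$, while the unquantized rate is attained for $r\ge(1+\varepsilon)\sqrt{2d_1}$.

## V. Conclusions

Uniform dither can replace triangular dither in LRMR when the rows of the coefficient matrix have linearly independent outer products and the quantization is fine enough. If the outer products are dependent, it cannot do so at any resolution. For generic matrices the boundary is $r(r+1)/2=d_1$, and for Gaussian factors the unquantized rate holds just above it.

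Two quantitative questions remain. We obtained a floor of order $\delta_1^2$ in the worst case, but for a prescribed $\Theta_0$ below the threshold we proved only that the floor is positive. Also, we do not know whether the sample size of Theorem 4(a) and the resolution of Theorem 4(b) can be achieved together.

## Appendix

### A. The proof of Lemma 2

We use induction on $|\mathcal W|$, in all dimensions at once. The case $\mathcal W=\emptyset$ is immediate. Pick a wall $T=\{x_i=p\}\in\mathcal W$. If it misses $O$, delete it.

Otherwise, let $\pi$ delete the $i$-th coordinate. On the open convex set $\pi(O\cap T)$, define the jump of $\partial_ig$ by
$$h(\pi x)=\frac{g(x+t\mathbf e_i)+g(x-t\mathbf e_i)-2g(x)}t,\qquad x\in O\cap T,$$
where $\mathbf e_i$ is the $i$-th standard basis vector and $t>0$ is small. The value does not depend on $t$, and $h$ is continuous.

On each region cut out by the walls not parallel to $T$, the function $h$ equals a multi-affine polynomial $q$, and $(x_i-p)q$ is the difference of the two adjacent pieces of $g$. This product vanishes on $L$, while $x_i-p$ does not vanish identically there. Hence $q$ vanishes on $\pi(L)$.

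By induction, $h$ equals a sum $\tilde h$ of $\pi(L)$-elementary functions. Then $(x_i-p)_+\tilde h(\pi x)$ is a sum of $L$-elementary functions. Subtracting it from $g$ leaves a continuous function whose pieces are multi-affine, vanish on $L$, and coincide across $T$. Apply the induction hypothesis to this function and $\mathcal W\setminus\{T\}$. The construction uses only walls of $\mathcal W$ at every stage, so no new walls arise. ∎

### B. The proof of Theorem 2

*Step 1. Match two segments in the plane.* We first use the grid $(\mathbb Z+\frac12)^2$. Let $m=\lceil1/\delta_1\rceil$, and consider the segment $\{(t,2t):|t|\le m\}$. It avoids the grid points and ends at centers of cells. The walls cut $[-m,m]$ into intervals of length $\frac14$ or $\frac12$.

For $g\in\mathcal F$, put $\varphi(t)=g(t,2t)$ and $\chi(t)=\partial_2g(t,2t)$. We claim that, for $\eta=c/m^2$,
$$\Big|\int_{-m}^m\big[g(t,(2+\eta)t)-\varphi(t)\big]\,dt\Big|\le\frac12\int_{-m}^m|\varphi(t)|\,dt.\tag{16}$$
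Subtracting a multiple of $x_2-2x_1$ from $g$ changes neither side, so we may assume $\chi(0)=0$.

Inside a cell, $\chi'=\partial_1\partial_2g=\varphi''/4$. Across a wall $\{x_1=p\}$, the function $\chi$ is continuous. Across a wall $\{x_2=p\}$, the derivative $\partial_1g$ is continuous, so the jump of $\chi$ is half the jump of $\varphi'$.

On each interval $\varphi$ is quadratic, so $|\varphi'|$ and $|\varphi''|$ are at most $C$ times the integral of $|\varphi|$ over that interval. Summing over the intervals gives $|\chi|\le C\int|\varphi|$. Hence $|\partial_2g|\le C\int|\varphi|$ throughout every cell that the segment crosses.

These cells contain all points $(t,2t+v)$ with $|t|\le m$ and $|v|\le\frac12$. The left side of (16) is thus at most $C\eta m^2\int|\varphi|$, which proves the claim.

By (16) and the Hahn–Banach theorem in $L^1[-m,m]$, there is a function $f$ with $|f|\le\frac12$ such that
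$$\int_{-m}^mg(t,(2+\eta)t)\,dt=\int_{-m}^mg(t,2t)(1+f(t))\,dt\qquad\text{for all }g\in\mathcal F.$$
Let $x=(t,2t)$, where $t$ has density $(1+f)/2m$. Let $x'=(t',(2+\eta)t')$, where $t'$ is uniform on $[-m,m]$. Both vectors are centered, and by (2) they have the same rounding. For $\theta=(2,-1)^\top$ and $\theta'=(2+\eta,-1)^\top$, we have $\theta^\top x=\theta'^\top x'=0$.

*Step 2. Build the models.* With probability $\frac12$, replace each vector by $\pm(0,m)$ with a random sign. The linear forms $\theta$ and $\theta'$ agree at these two points, so $(\dot x,\theta^\top x)\overset d=(\dot x',\theta'^\top x')$ still holds.

Now scale the grid and both vectors by $\delta_1$. Since $m\delta_1\in[1,2]$ and $\mathbb Et^2\ge m^2/6$, both vectors are bounded by $C$ and have covariance at least $cI$.

Use $r$ independent copies as the first $2r$ covariates, and independent random signs as the others. Take $\Theta=I_r\otimes\theta$ and $\Theta'=I_r\otimes\theta'$, padded with zeros, and use the same noise in both models. The data have the same law, and $\|\Theta-\Theta'\|_F=\eta\sqrt r\ge c\delta_1^2\sqrt r$. ∎

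### C. The proof of Theorem 4

With probability tending to one, $\|G\|_{op}\le3\sqrt{d_1}$, all rows of $G$ have norm in $[\frac12\sqrt r,2\sqrt r]$, and (F6) holds. Then $\|\Theta_0\|_{op}\le6$ and $\rho\asymp\sqrt{r/d_1}$.

Let $Y=\Theta_0^\top H\Theta_0$, and let $P_V$ be the projector onto the row space of $V$. The assumptions on $V$ give $\|P_V\mathbf e_j\|_2\le\frac12$. Therefore $|Y_{jj}|=|\langle P_V\mathbf e_j,Y\mathbf e_j\rangle|\le\frac12\|Y\mathbf e_j\|_2$, and
$$\|\operatorname{off}(Y)\|_F\ge\tfrac12\|Y\|_F\ge\tfrac1{8d_1}\|G^\top HG\|_F\gtrsim\tfrac r{d_1}\|H\|_F .$$
Together with $\sigma\le\rho^2$, this gives $\sigma\asymp\rho^2\asymp r/d_1$ and $\mu\asymp\sqrt{r/d_1}$.

Since $d_1\le r^2$, the bound (10) with $s=r$ is the claimed rate. Part (a) now follows from Theorem 3.

For part (b), the sample size gives $\omega\le c\mu$, so it remains to check (C1) and (C2). Note that $A$, $M_1$ and $M_2$ do not depend on $G$. The rows of $A-I$ have norm at most $C\delta_1^2$. By (F3) and a union bound, the rows of $(A-I)\Theta_0$ have norm at most $C\delta_1^2\sqrt{r/d_1}$ with probability at least $1-d_1e^{-r}$. This gives (C1).

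On the set $\|H\|_{op}\le\delta_1^2$, the maps $M_j$ are $C\delta_1^2$-Lipschitz in both the Frobenius and operator norms. So are their traceless parts $M_j^\circ=M_j-\alpha_jI$, where $\alpha_j=\operatorname{tr}(M_j)/d_1$. Also, $\sqrt{d_1}|\alpha_j|\le\|M_j(H)\|_F\lesssim\delta_1^2\|H\|_F$.

Apply Lemma 5 below to $M_j^\circ$ on the sets $\{\|H\|_{op}\le\delta_1^2,\ \|H\|_F\le2^l\delta_1^2\}$, for $0\le l\le\lceil\log_2d_1\rceil$. With probability tending to one, whenever $\|H\|_F\ge\delta_1^2$,
$$\|\Theta_0^\top M_j^\circ(H)\Theta_0\|_F\lesssim\delta_1^2\tfrac r{d_1}\|H\|_F,\qquad\text{and hence}\qquad N(\Theta_0^\top M_j(H)\Theta_0)\lesssim\delta_1^2\|H\|_F .$$
For $\|H\|_F\le\delta_1^2$, the last bound extends to $M_1$ by linearity. It extends to $M_2$ because $\|\Theta_0^\top M_2(H)\Theta_0\|_F\lesssim\rho^2\|H\|_F^2\lesssim\sigma\delta_1^2\|H\|_F$. Thus (C2) holds for $\delta_1\le c$, and Lemma 4 completes the proof. ∎

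### D. An auxiliary fact

**Lemma 5.** *Let $G$ be a $d\times r$ standard Gaussian matrix with $d\le r^2$. Let $\mathcal H$ be a set of diagonal $d\times d$ matrices of Frobenius norm at most $t$, with $0\in\mathcal H$. Let $M$ map $\mathcal H$ to traceless symmetric $d\times d$ matrices, with $M(0)=0$, and let $M$ be 1-Lipschitz in both the Frobenius and operator norms. Then, with probability at least $1-e^{-r}$,*
$$\sup_{H\in\mathcal H}\|G^\top M(H)G\|_F\le Crt .$$

*Proof.* By rescaling, assume $t=1$. By Markov's inequality, it suffices to bound the $L^r$ norm of the supremum by $Cr$.

Let $G'$ be an independent copy of $G$. Since $M(H)$ is traceless, $G'^\top M(H)G'$ has mean zero. By Jensen's inequality, subtracting it inside the norm can only increase the $L^r$ norm. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent and standard Gaussian, and
$$G^\top MG-G'^\top MG'=G_+^\top MG_-+G_-^\top MG_+ .$$
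So it suffices to bound $\sup_H\|G^\top M(H)G'\|_F$. By (F4), applied conditionally on $G'$, its $L^r$ norm is at most a constant times
$$\big\|\gamma_2(M(\mathcal H)G')\big\|_{L^r}+\sqrt r\,\Big\|\sup_H\|M(H)G'\|_F\Big\|_{L^r}.\tag{17}$$

Take nets of $\mathcal H$ from (F5), using $\{0\}$ at level zero, and let $\pi_lH$ be a nearest point to $H$ at level $l$. Direct summation gives
$$\sum_l2^{l/2}e_l\lesssim\log^{3/2}(ed)\lesssim\sqrt r,\qquad\sum_l2^le_l\lesssim\sqrt d,\qquad\sum_l2^{l/2}\min\{1,\sqrt d\,e_l\}\lesssim\sqrt d.\tag{18}$$
The first sum shows that $\gamma_2(M(\mathcal H))\lesssim\sqrt r$. By (F4) again, the second term of (17) is at most $Cr$.

For the first term, telescoping gives
$$\gamma_2(M(\mathcal H)G')\lesssim\sum_l2^{l/2}\max_H\big\|\big(M(\pi_{l+1}H)-M(\pi_lH)\big)G'\big\|_{op}.$$
The $l$-th maximum involves at most $2^{2^{l+2}}$ differences. Each has operator norm at most $Ce_l$ and Frobenius norm at most $C\min\{1,\sqrt d\,e_l\}$. By (F3) and a union bound, this maximum has $L^r$ norm at most
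$$C\big(\min\{1,\sqrt d\,e_l\}+(\sqrt r+2^{l/2})e_l\big).$$
By (18), the first term of (17) is therefore at most $C(r+\sqrt d)\le2Cr$. ∎
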